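\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf A two-speed law for hexagonally packed crowds in bilevel sweeping control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bilevel crowd model of Cao, Khalil, Mordukhovich, Nguyen and Pereira, a coordinator translates $N$ non-overlapping disks, each carrying a population that has to stay inside it. We ask what the coordinator gains from a top speed $V$ greater than the top speed $w$ of the populations. For one disk the gain is at most the time needed to cross it. For close-packed crowds it is unbounded. Assume fully controlled drifts and isotropic control sets. If the initial and final centers lie on one hexagonal lattice, in a region of diameter $O(\sqrt N)$, and each disk has a bounded distance to cover, then the worst-case horizon has order $N^{1/4}/\sqrt{Vw}$, up to an additive term independent of $N$ and $V$. Thus a fast coordinator removes the congestion delay, although nobody walks faster. This fails if the populations are confined to concentric disks of one third of the radius. For the single-exit cost and an explicit crowd made of two crystals, we prove the same law, together with a sharp trade-off between the horizon and the effort of the populations.
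\end{abstract}

\section{Introduction}

When a crowd is managed in groups, two different things move: the regions allotted to the groups, and the people inside them. A region is only an instruction, and it can be displaced much faster than people can walk. The same holds for the airspace reserved for a team of drones.

This article asks whether such excess speed is of any use. We work in the model of \cite{CKMNP}, with the diameter of the disks as unit of length. Let $D=\{x\in\R^2:\|x\|\le\frac12\}$. A \emph{configuration} is a tuple $y=(y^1,\dots,y^N)$ of points with $\|y^i-y^j\|\ge1$ for $i\ne j$. The upper level problem is
\begin{eqnarray*}
(P_H)&&\mbox{Minimize } J_H=J(y(T)):=\tfrac12\textstyle\sum_i\|y^i(T)\|^2\\
\mbox{subject to}&&\dot y^i(t)\in V^i\ \mbox{ a.e.},\quad y(0)=y_0,\\
&&y(t)\mbox{ is a configuration for all }t\in[0,T],\\
&&\mbox{every }(P_L^i)\mbox{ has a solution},
\end{eqnarray*}
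where the representative $x^i$ of the $i$-th population solves
\begin{eqnarray*}
(P_L^i)&&\mbox{Minimize } J_L^i=\textstyle\int_0^T\|u^i(t)\|^2dt\\
\mbox{subject to}&&\dot x^i\in f^i(x^i,u^i)-N^{M^i}_{D+y^i(t)}(x^i)\ \mbox{ a.e.},\\
&&u^i(t)\in U^i,\quad x^i(t)\in D+y^i(t).
\end{eqnarray*}
Here $N^{M^i}$ is the normal cone truncated at length $M^i$. A process is \emph{feasible} if it meets the constraints of $(P_H)$.

Because of the truncation, the populations have a finite top speed $w$. Whatever the top speed $V$ of the coordinator,
\begin{equation}\label{slow}
\|y^i(t)-y^i(s)\|\le 1+w|t-s| .
\end{equation}
This suggests that taking $V>w$ saves at most a time $1/w$. We show that for hexagonally packed crowds the saving is unbounded: the worst-case delay due to congestion is governed by the geometric mean $\sqrt{Vw}$. The mechanism uses both levels. A population that knows the plan can walk in advance to a point that its disk will keep covering while it jumps by a full diameter. Empty space then crosses the crowd at a speed of order $V$ while all the populations stand still.

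The articles \cite{CKMNP,KP} derive necessary optimality conditions for bilevel sweeping problems, and \cite{CM} applies such conditions to a single-level crowd model. They do not estimate how the horizon grows with $N$. The closest quantitative work is that of Demaine, Fekete, Keldenich, Meijer and Scheffer \cite{DFKMS}, on disks with a single speed limit. They show that the ratio of the minimal time to the free travel time is bounded for well separated disks (see also \cite{CHY}), while for touching disks they obtain a lower bound of order $N^{1/4}$ and an upper bound of order $N^{1/2}$. Our subject is the dependence on $V/w$, which has no counterpart in these works. In particular, on the hexagonal lattice the $N^{1/4}$ obstruction disappears for large $V$, although (\ref{slow}) remains in force.

Our lower bounds adapt the free area argument of \cite{DFKMS}. The static minimization of $J$ is the penny-packing problem of Graham and Sloane \cite{GS}, whose solution we do not need. Other borrowed tools are credited where they are used.

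{\bf Notation.} Points are written $(\xi,\eta)$, and $B_s$ is the closed ball of radius $s$ about the origin. We set $a=\sqrt3/2$, $\e=(1,0)$, $\f=(\frac12,a)$ and $\Lambda=\Z\e+\Z\f$. The points of $\Lambda$ are \emph{sites}. They lie in horizontal \emph{rows}, and the area per site is $a$. The minimum of $J$ over all configurations is $J_N$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

Section \ref{sec:ass} lists the assumptions and Section \ref{sec:main} states the results. The theorem on lattice crowds is proved in Section \ref{sec:proof}, and the single-exit example is worked out in Section \ref{sec:ex}. Open questions close the article.

\section{Assumptions}\label{sec:ass}
For all $i=1,\dots,N$ we require:
\begin{itemize}
\item[H1] $f^i(x,u)=u$ and $U^i=B_\beta$, with $\beta>0$.
\item[H2] $M^i=M>0$. We put $w=\beta+M$.
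\item[H3] $V^i=B_V$, with $V\ge w$.
\end{itemize}
The numbers $\beta$, $M$, $V$ may depend on $N$. The truncated cone has closed graph and compact convex values, and $J^i_L$ is convex. By the direct method, $(P_L^i)$ therefore has a solution as soon as it has an admissible process.

\section{Bounds on the horizon}\label{sec:main}

The first result concerns the transfer of every group to a prescribed place.

\begin{theorem}\label{thm1}
Let H1--H3 hold.
\begin{itemize}
\item[1.] Let $y_0$, $y_T$ be configurations of sites of $\Lambda$, all lying in a set of diameter $W\ge1$. Suppose that $\|y_0^i-y_T^i\|\le\lambda$ for all $i$, where $\lambda\ge1$. Then a feasible process joins $y_0$ to $y_T$ whenever
\[T\ge C\lambda\Big(\frac1\beta+\sqrt{\frac{W}{Vw}}\Big).\]
\item[2.] For every large $N$ there is such a pair, with $\lambda=2$ and $W\le C\sqrt N$, for which every feasible process needs
\[T\ge c\Big(\frac1w+\frac{N^{1/4}}{\sqrt{Vw}}\Big).\]
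\item[3.] Replace $D$ by $B_{1/6}$ in the problems $(P^i_L)$ only. Then the same pair needs $T\ge cN^{1/4}/w$, however large $V$ is.
\end{itemize}
\end{theorem}

Thus, for $V\ge wW$, a horizon $C\lambda/\beta$ suffices for any number of groups. Part 3 shows that the room inside the disks is essential.

The second result concerns the cost $J_H$. We write $E=\frac1N\sum_iJ_L^i$ for the mean effort.

\begin{theorem}\label{thm2}
Let H1--H3 hold. For every large $N$ there is a configuration $y_0$, with $J(y_0)\le J_N+CN^{3/2}$, such that:
\begin{itemize}
\item[1.] Every feasible process with $J_H\le J_N+cN^{3/2}$ satisfies
\begin{equation}\label{trade}
VT\big(1+MT+\sqrt{TE}\big)\ge c\sqrt N .
\end{equation}
\item[2.] If $T\ge C(1/\beta+N^{1/4}/\sqrt{Vw})$, some feasible process has $J_H\le J_N+CN$ and
\[J_L^i\le C\Big(\frac1T+\frac{N}{V^2T^3}\Big)\quad\mbox{for all } i.\]
The second term can be omitted if $VMT^2\ge C\sqrt N$.
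\end{itemize}
\end{theorem}

Since $E\le\beta^2T$, inequality (\ref{trade}) gives $T\ge cN^{1/4}/\sqrt{Vw}$ when $V\le w\sqrt N$. It also gives $E\ge cN/(V^2T^3)$ when $VT(1+MT)/\sqrt N$ is small. So both $N$-dependent terms of part 2 are sharp in these ranges.

\section{Proof of Theorem \ref{thm1}}\label{sec:proof}

There are two difficulties. Empty space enters a close-packed crowd only through its boundary, and by (\ref{slow}) it enters slowly. Moreover, while this space is passed around quickly, no disk can move much more than one diameter. We exhibit a family of moves that respect both restrictions, and show that a bounded number of them generate any short-range rearrangement. An area estimate then gives the lower bounds.

\subsection{Pinned motions}

A \emph{motion} is a Lipschitz path of configurations in which all speeds are at most $1$. Its \emph{length} is its duration. It is \emph{pinned} if each disk covers some fixed point, its \emph{pin}, throughout.

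A passage between two configurations is a \emph{$W$-maneuver} if, for every integer $k\ge1$, it can be carried out by a motion of length $O(k)$, then a pinned motion of length $O(1+W/k)$, then a motion of length $O(k)$. The reverse of a $W$-maneuver is again one.

\begin{lemma}\label{time}
If $T\ge C(1/\beta+\sqrt{W/(Vw)})$, a $W$-maneuver can be performed by a feasible process, from any initial positions of the populations, with
$J_L^i\le C(1/T+W^2/(V^2T^3))$. The second term can be omitted if $VMT^2\ge CW$.
\end{lemma}
\begin{proof}
Take $k=\lceil C_1W/(VT)\rceil$ with $C_1$ large, and then $C$ large. Use four phases of duration $T/4$.

The two unpinned motions occupy the first and last phases, at a speed $s=O(k/T)\le w/2$. If $s\le M$, take $u^i=0$. The untruncated sweeping process has a solution of speed at most $s$ \cite{Moreau}, which therefore solves the truncated inclusion. Otherwise $s\le\beta$, and we take $u^i=\dot y^i$, with effort $O(k^2/T)$.

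In the second phase the disks rest, and each population walks straight to its pin. Its speed is at most $4/T\le\beta$ and its effort is at most $4/T$. In the third phase the populations rest, and the pinned motion is run at a speed $O((1+W/k)/T)\le V$.

Finally, if $VMT^2\ge CW$, then $k=1$ or $s\le M$.
\end{proof}

We shall often lift horizontal slabs of disks, higher slabs by larger amounts. This decreases no distance, since the displacements $d^i$ satisfy $\langle y^i-y^j,d^i-d^j\rangle\ge0$.

\subsection{Shifts along tracks}

Let $p,z$ be adjacent sites with common neighbors $q,q'$. The $60^\circ$ arc from $p$ to $z$ centered at $q$ stays at distance at least $1$ from all sites other than $p,z,q'$. Indeed, seen from $q$, the other sites at distance $1$ are at least $60^\circ$ away from the arc, those at distance $\sqrt3$ are at least $30^\circ$ away, and the remaining ones are at distance at least $2$.

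So a disk can \emph{hop} from $p$ to $z$ whenever $z$ and one common neighbor are vacant. This is the move of hexagonal metamorphic robots \cite{Chir}. What matters here is that a hop is pinned, with pin $(p+z)/2$.

A \emph{track} is a finite or infinite upward path in $\Lambda$ with steps $\f$ or $\f-\e$. A \emph{bundle} consists of between $2$ and $20$ parallel steps issuing from consecutive sites of a row. A \emph{track system} is a family of disjoint tracks whose steps can be partitioned into bundles.

The \emph{shift} of a track system sends each site of a track to its predecessor and fixes the sites off the tracks. It is undefined at the initial sites of tracks, and its image omits their final sites. The shift is \emph{complete} if all tracks are doubly infinite. It is then a permutation of $\Lambda$.

\begin{lemma}\label{shift}
Let $S\subset\Lambda$ be finite, of diameter $O(W)$, and let $\sigma$ be a shift defined on $S$. Then $p\mapsto\sigma(p)$, $p\in S$, is a $W$-maneuver.
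\end{lemma}
\begin{proof}
Cover $S\cup\sigma(S)$ by $k$ slabs of $O(1+W/k)$ rows, and lift the $j$-th slab by $4j$. The disks of the bottom row of a slab that have to move now descend vertically by $2$. They then move sideways by $\pm\frac12$, to the abscissae of their destinations. Since the tracks are disjoint, they keep their order and do not collide. They are left parked there.

Next, in all slabs at once, treat the remaining rows from the bottom up. When a bundle is reached, its lower sites $z_1,\dots,z_n$, numbered from left to right, are vacant. Suppose that its step is $\f$, the other case being symmetric. The disk at $z_1+\f$, if there is one, hops to $z_1$, since $z_2$ is vacant. For $l=2,\dots,n$ in turn, the disk at $z_l+\f$ hops to $z_l$, since $z_{l-1}+\f$ is vacant.

The bundles of a row fall into a bounded number of classes of mutually distant ones, so a row takes length $O(1)$. No disk hops twice, so this whole motion is pinned.

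Finally, the parked disks descend into their vacant destinations in the top row of the slab below, and the slabs are lowered. Both moves are reverses of motions that decrease no distance.
\end{proof}

\subsection{Factorization into shifts}

The \emph{range} of a map $\tau$ is $\sup_p\|\tau(p)-p\|$.

\begin{lemma}\label{perm}
Every permutation $\tau$ of $\Lambda$ of range at most $b$ is a product of a number of complete shifts and inverses of complete shifts that is bounded in terms of $b$.
\end{lemma}
\begin{proof}
In this proof all bounds may depend on $b$. Such a product is called \emph{short}.

\emph{Step 1: permutations whose cycles have bounded diameter are short.} Write $t_g$ for the translate by $g\in\Lambda$ of a finitely supported permutation $t$. Call $t$ \emph{good} if, for some $m$, the $t_g$ with $g\in m\Lambda$ have disjoint supports, and the products $\prod_{g\in G}t_g$, $G\subset m\Lambda$, are uniformly short. Passing to large common multiples of $m$ shows that the good permutations form a translation invariant group.

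Consider the two tracks with abscissae $0,1$ in even rows and $-\frac12,\frac12$ in odd rows, together with their translates by $8\Z\e$. Let $\sigma$ be the shift of this system. Replace the sites $(0,0),(1,0)$ by $(-1,0),(0,0)$, and let $\sigma'$ be the new shift. Then $\sigma'^{-1}\sigma$ is the cycle
\[
\kappa:\ (-1,0)\to(-\tfrac12,a)\to(\tfrac12,a)\to(1,0)\to(0,0)
\]
of length five. The replacement can be made independently at all points of $16\Lambda$, so $\kappa$ is good.

The supports of $\kappa^{-1}$ and $\kappa_{2\e}$ share only $(1,0)$. As in pebble puzzles \cite{KMS}, their commutator is a $3$-cycle, here on the unit triangle $(1,0),(\frac12,a),(\frac32,a)$. The translates of this triangle connect $\Lambda$, so all even permutations are good.

Let $t$ be a transposition, $m$ large and $G\subset m\Lambda$. Solve $n(g)+n(g-m\e)\equiv 1_G(g)$ modulo $2$ on $m\Lambda$. Then
\[\textstyle\prod_{g\in G}t_g=\prod_{g\in m\Lambda}(t_gt_{g+m\e})^{n(g)}.\]
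The factors commute and are translates of one good permutation. Grouping them by cosets of a sparser lattice shows that $t$ is good. Hence every finite cycle is good. Up to translation there are finitely many cycles of bounded diameter, and grouping by type and coset completes the step.

\emph{Step 2: removal of the flux.} The oriented segments $[p,\tau(p)]$ form a locally finite $1$-cycle in the plane. It is the boundary of an integer-valued function $\psi_\tau$, unique up to a constant, that increases by $1$ when a downward segment is crossed from left to right. Off the segments, and up to additive constants,
\begin{align*}
|\psi_\tau(x)-\psi_\tau(x')|&\le C(1+\|x-x'\|),\\
\psi_{\tau\tau'}&=\psi_\tau+\psi_{\tau'}+O(1)
\end{align*}
for $\tau'$ of bounded range. The second relation holds because the triangles $(p,\tau'p,\tau\tau'p)$ have bounded overlap.

By mollification, $\psi_\tau=h+O(1)$ for a smooth $h$ with bounded gradient. Choose a bounded integer $m\ge1$ with $\|\nabla h\|\le m/12$, and put $H=h/m+\xi/4$. The curves $H\in2\Z$ are graphs over the $\eta$-axis of slope at most $\frac12$, at horizontal distance at least $6$ from one another.

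For each curve and each row, choose the pair of adjacent sites whose midpoint is nearest to the curve. The abscissae of successive midpoints differ by an element of $\frac12+\Z$ of modulus at most $1+a/2<\frac32$, hence by $\pm\frac12$. So these pairs form a track system, whose shift $\sigma$ has $\psi_\sigma=H+O(1)$. Let $\sigma_0$ be built in the same way from $h=0$. Replacing $\tau$ by $\tau(\sigma_0\sigma^{-1})^m$, and enlarging $b$, we may assume that $\psi_\tau$ is bounded.

\emph{Step 3: cutting.} Draw generic vertical lines $20(b+1)$ apart. For each line and each row, exchange the two sites nearest to the points at distance $b+1$ on either side of the line. Precompose $\tau$ with this involution. Now each line is crossed in both directions near every row.

Since $\psi_\tau$ is still bounded, the numbers of crossings in the two directions differ by $O(1)$ on every interval of the line. Enumerating both kinds in order from a base point therefore pairs them at bounded distance. Exchange the images of paired points. Both involutions used are short by Step 1, and the new $\tau$ preserves each vertical band.

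In a band, the net number of points crossing a horizontal line downwards is bounded and does not depend on the line. This index (compare \cite{GNVW}) is additive under composition. The shift along $n$ adjacent zigzag tracks in the band has index $n$, for $n=2,3$. As $1=3-2$, a short factor makes all the indices zero.

Now draw horizontal lines at a large bounded spacing. In each band, pair the upward and downward crossings of each line and exchange their images. The resulting permutation preserves bounded rectangles, and Step 1 applies.
\end{proof}

We also have to change the set of occupied sites. An isolated vacancy allows no hop, so it must travel with a bundle.

\begin{lemma}\label{unit}
Let $S\subset\Lambda$ be finite and let $\gamma:S\to\Lambda$ be injective, of range at most $1$. Then $\gamma$ is a composition of $O(1)$ shifts and inverses of complete shifts, each defined on the current image of $S$.
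\end{lemma}
\begin{proof}
The arcs $p\to\gamma(p)$ form disjoint cycles and paths, and Lemma \ref{perm} handles the cycles. Tile the plane by a grid of rectangular cells of width $100$ and height $1000a$.

Two paths \emph{conflict} if a lattice path with at most $b=10^4$ edges links them. Fix a shortest link for each conflict. We color the paths with $O(1)$ colors so that conflicting paths differ, by the sampling method of \cite{CS}. Given any $n$ of the paths, with $m$ conflicts among them, keep each with probability $\frac12$. On average, at least $2^{-b-1}m$ links join two kept paths and meet no other kept path. Each link meets $O(1)$ links, so a fixed fraction of these are pairwise disjoint. Contracting the kept paths turns them into the edges of a simple planar graph. Thus $m\le Cn$ for every subfamily, and greedy coloring succeeds.

Treat the colors one at a time. Let $Z'$ be the set of first sites of the paths of one color, and $Z$ the set of their last sites, which are vacant. Advancing along these paths and fixing all other sites is a bijection $\gamma':\Lambda\setminus Z\to\Lambda\setminus Z'$.

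Follow each path backwards through cells that share sides, and erase loops. Each cell is used by at most one path. We obtain flows $F^{\to}_{jl},F^{\uparrow}_{jl}\in\{0,\pm1\}$ across the right and top sides of the cell in column $j$ and level $l$, with sources $Z$ and sinks $Z'$. Let $\delta_{jl}\in\{0,1\}$ be the parity of $\sum_{l'\le l}F^\to_{jl'}$, and set
\begin{align*}
\tilde F^\to_{jl}&=F^\to_{jl}-\delta_{jl}+\delta_{j,l-1}\in\{0,\pm2\},\\
\tilde F^\uparrow_{jl}&=F^\uparrow_{jl}+\delta_{jl}-\delta_{j-1,l}+10\in[8,12].
\end{align*}
The flow $\tilde F$ has the same divergence as $F$.

We realize $\tilde F$ by tracks. A group of adjacent tracks zigzags up the middle of each column, entering cell $(j,l)$ with $\tilde F^\uparrow_{j,l-1}$ members. Within each level three things happen in turn.
\begin{itemize}
\item[a)] Where $\tilde F^\to_{jl}\ne0$, two outer tracks leave the sending group, run diagonally to the receiving group, and join it. The gap closes by $0$ or $1$ per row, so they do become adjacent to it.
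\item[b)] A new track starts next to the group if the cell meets $Z$. Afterwards an outer track stops if the cell meets $Z'$.
\item[c)] The group steers back to the middle of the column.
\end{itemize}
The groups always have between $3$ and $17$ members, so this is a track system. Its shift is a bijection $\sigma:\Lambda\setminus\tilde Z\to\Lambda\setminus\tilde Z'$, where $\tilde Z$ and $\tilde Z'$ have one point in each cell that meets $Z$ and $Z'$, respectively.

Let $\iota$ be the involution exchanging $Z$ and $\tilde Z$ cell by cell. Let $\tau$ equal $\gamma'\iota\sigma^{-1}$ off $\tilde Z'$, and send $\tilde Z'$ to $Z'$ cell by cell. Then $\gamma'=\tau\sigma\iota$, where $\iota$ and $\tau$ are permutations of bounded range. Lemma \ref{perm} applies to both.
\end{proof}

\emph{Proof of part 1.} We use \cite[Theorem 4]{DFKMS}: if labeled robots occupy distinct squares of a rectangular grid of size at least $2\times3$, and have distinct targets at grid distance at most $d$, then they reach them in $O(d)$ steps, in each of which every robot stays or moves to an adjacent square, and no two share a square.

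Apply this in the basis $\e,\f$, to a rectangle with sides $O(W)$. The passage from $y_0$ to $y_T$ becomes a composition of $O(\lambda)$ injections of range at most $1$. By Lemmas \ref{unit} and \ref{shift}, it is a sequence of $O(\lambda)$ $W$-maneuvers. Lemma \ref{time} concludes.

\subsection{Free area}

For an arbitrary configuration, let $Q^i$ be the part of the Voronoi cell of $y^i$ within distance $1/\sqrt3$ of $y^i$, and put $\varepsilon^i=|Q^i|-a$. The next lemma is a stable form of the classical estimate in \cite{FT}.

\begin{lemma}\label{cell}
We have $\varepsilon^i\ge0$, and the centroid of $Q^i$ is within $C\varepsilon^i$ of $y^i$. There is $\varepsilon_0>0$ with the following property. If $\varepsilon^i\le\varepsilon_0$, then six centers lie within $C\varepsilon^i\le0.01$ of the six vertices of a regular hexagon of radius $1$ about $y^i$, and all other centers are farther than $1.72$ from $y^i$.
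\end{lemma}
\begin{proof}
A center at distance $d_j<2/\sqrt3$ cuts off a circular segment of half-angle $\alpha_j\le\pi/6$, where $\cos\alpha_j=ad_j$. There are $O(1)$ such segments. They do not overlap, since no point is closer than $1/\sqrt3$ to three centers. With $s(\alpha)=\sin2\alpha/(2\alpha)$ and $s_0=s(\pi/6)$,
\[
3\varepsilon^i=(1-s_0)\Big(\pi-\sum_j\alpha_j\Big)+\sum_j\alpha_j\big(s(\alpha_j)-s_0\big).
\]
All terms are nonnegative, and $s(\alpha)-s_0\ge c(\pi/6-\alpha)$.

For small $\varepsilon^i$, it follows that six of the $\alpha_j$ are $\pi/6-O(\varepsilon^i)$ and the others are $O(\varepsilon^i)$. The six corresponding arcs are disjoint and fill the circle up to $O(\varepsilon^i)$. This gives the hexagon and the centroid estimate, which is trivial for larger $\varepsilon^i$. Any other center is seen within an angle $\pi/6+O(\varepsilon^i)$ of one of the six, so its distance from $y^i$ is at least $\sqrt3-O(\varepsilon^i)$.
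\end{proof}

Call a disk \emph{regular} if $\varepsilon^i\le\varepsilon_0$. Define $r$ by $\pi r^2=aN$.

\emph{Proof of parts 2 and 3.} Let $y_0$ consist of the $N$ sites nearest to the origin. They lie in $B_{r+C}$. Obtain $y_T$ by exchanging the disks at $4m\e+n\f$ and $(4m+2)\e+n\f$ whenever both are present. At least $cN$ disks then end at distance $3$ from one of their initial neighbors. Also $wT\ge1$, by (\ref{slow}).

By (\ref{slow}), all centers stay in $B_{r+C+wT}$. Comparing areas, and using $\varepsilon^i\le1$ if $wT>r$, we get $\sum_i\varepsilon^i\le CrwT$ at every time. So at most $CrwT$ disks are irregular at any one time.

Choose times $0=t_0<\dots<t_n=T$ such that no center moves more than $0.35$ between consecutive ones. A distance of at most $1.01$ then grows to at most $1.71$ in one step. By Lemma \ref{cell}, a disk that is regular at $t_1,\dots,t_n$ keeps all its initial neighbors within $1.01$. Hence $nrwT\ge cN$.

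In part 2 we can take $n\le1+3VT\le4VT$, which gives $VwT^2\ge c\sqrt N$. In part 3, (\ref{slow}) holds with $\frac13$ in place of $1$. Steps of duration $1/(60w)$ are then allowed, so $n\le61wT$ and $(wT)^2\ge c\sqrt N$. This completes the proof of Theorem \ref{thm1}.

\section{Crowd motion example}\label{sec:ex}

We now prove Theorem \ref{thm2}. The crowd is already packed around the exit, but its two halves are differently oriented crystals.

Write $[X,Y]=(X,\sqrt3Y)/14$. Two centers are compatible when their difference $[X,Y]$ satisfies
\[q:=X^2+3Y^2\ge196 .\]
The lattice $\Lambda$ is generated by $[14,0]$ and $[7,7]$. Let
\[\Lambda'=\{[X,Y]: X,Y\in\Z,\ X\equiv37Y \bmod 98\}.\]
It is generated by $[13,3]$ and $[2,8]$, and is $\Lambda$ rotated by $\theta=\arccos(13/14)$. This is the coincidence rotation of Kronberg and Wilson \cite{KW}. Put
\[\Sigma=(\Lambda\cap\{Y\ge0\})\cup(\Lambda'\cap\{Y\le-9\}).\]
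We let $y_0$ consist of the $N$ points of $\Sigma$ nearest to the origin.

\subsection{Turning a crystal by a pinned motion}

The set $\Sigma$ has period $[98,0]$. We move the disks $[14j,0]$, for $j=0,\dots,6$ in this order, each together with its periodic copies:
\[
\begin{array}{c|l}
j&\mbox{path}\\ \hline
0&[0,0]\to[0,-6]\to[-2,-8]\\
1&[14,0]\to[11,-5]\\
2&[28,0]\to[24,-2]\\
3&[42,0]\to[38,-2]\to[35,-7]\\
4&[56,0]\to[51,-7/4]\to[48,-4]\\
5&[70,0]\to[70,-3]\to[72,-6]\\
6&[84,0]\to[85,-3]
\end{array}
\]
All legs are straight, except that the second leg for $j=3$ is the short unit arc about $[24,-2]$.

The endpoints and their copies are exactly the points of $\Lambda'$ with $-8\le Y\le-2$. Each path has a chord of length at most $1$ and lies in the disk having this chord as diameter. So each path is pinned.

We check that there is no collision. The straight legs lie in the cone $3Y\le-|X-14j|$, which is at distance at least $1$ from the rows $Y\ge7$.

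The arc is part of a hop in $\Lambda'$ from $[37,1]$ to $[35,-7]$, whose common neighbor $[48,-4]$ is still vacant. So it avoids the disks already on $\Lambda'$. On it $Y\le-2$ and $X\le38$, so it also avoids the disks not yet moved.

It remains to compare the straight legs with the disks of the current row and with those below. Modulo the period, the lower disks with $Y\ge-16$ are
\begin{gather*}
[59,-9],\ [22,-10],\ [83,-11],\ [46,-12],\\
[9,-13],\ [70,-14],\ [33,-15],\ [94,-16].
\end{gather*}
For all pairs of a leg and a disk except those in the table below, one of the following holds for their difference $[X,Y]$ along the whole leg: $|X|\ge14$; or $|Y|\ge9$; or $|X|$ and $|Y|$ are both nonincreasing. In the last case $q$ is least at the end of the leg, which is the start of the next leg or a point of $\Lambda'$. For the exceptional pairs, with $t\in[0,1]$ the affine parameter of the leg, we have:
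\[
\begin{array}{c|c|c|l}
j&\mbox{leg}&\mbox{disk}&q(t)\\ \hline
0&2&[-14,0]&304+16t+16t^2\\
0&2&[9,-13]&228-48t+16t^2\\
1&1&[22,-10]&364-252t+84t^2\\
4&1&[59,-9]&(4032-1032t+547t^2)/16\\
4&2&[59,-9]&(3547-798t+387t^2)/16\\
5&2&[84,0]&223-2t+31t^2\\
5&2&[59,-9]&229-64t+31t^2\\
5&2&[70,-14]&363-198t+31t^2\\
6&1&[72,-6]&252-84t+28t^2\\
6&1&[83,-11]&364-196t+28t^2
\end{array}
\]
Each of these polynomials is at least $196$ on $[0,1]$.

The result of the seven moves is $\Sigma+[-35,7]$, because $[-35,7]\in\Lambda\cap\Lambda'$. So they can be repeated row after row, each disk moving only once. This defines a bijection $\gamma:\Sigma\to\Lambda'$ of range $1$, equal to the identity on the lower half.

Applied to $y_0$, the map $\gamma$ is a $\sqrt N$-maneuver. Indeed, cut the upper half into $k$ slabs and lift the $j$-th by $2j$, for $j=1,\dots,k$. Convert all slabs simultaneously, from the bottom up. Their images occupy disjoint, ordered ranges of $Y$, so they can then be lowered.

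By counting sites, the final configuration $\gamma(y_0)$ contains $\Lambda'\cap B_{r-C}$ and lies in $\Lambda'\cap B_{r+C}$.

\subsection{The cost measures the free area}

For any configuration, let $\phi=\varepsilon^i/|Q^i|$ on $Q^i$ and $\phi=1$ off the cells. Thus $\int_{Q^i}\phi=\varepsilon^i$ and $\int_{Q^i}(1-\phi)=a$. Put $\mathcal E=\int_{B_{r/2}}\phi$ and $\mu(x)=(r^2-\|x\|^2)_+$.

By the centroid estimate, $a\mu(y^i)$ and $\int_{Q^i}(1-\phi)\mu$ differ by $O(r\varepsilon^i+1)$ when $\|y^i\|\le r-1$. They differ by $O(r)$ for the $O(r)$ centers within distance $1$ of $\partial B_r$, and they vanish for the others. We also have $\int\mu=aNr^2/2$ and
\[\textstyle 2J=Nr^2-\sum_i\mu(y^i)+\sum_i(\|y^i\|^2-r^2)_+ .\]
Therefore
\begin{align}
2J={}&\frac{Nr^2}2+\frac1a\int\phi\mu+\sum_i(\|y^i\|^2-r^2)_+\nonumber\\
&+O\Big(r\int_{B_r}\phi+r^2\Big).\label{exp}
\end{align}
Since $\mu\ge r(r-\|x\|)$ on $B_r$, the error term is at most $\frac1{2a}\int\phi\mu+Cr^2$. Hence
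\begin{equation}\label{static}
J\ge Nr^2/4+cr^2\mathcal E-Cr^2 .
\end{equation}

For $\gamma(y_0)$ we have $\phi=0$ on $B_{r-C}$, and (\ref{exp}) gives $J(\gamma(y_0))=Nr^2/4+O(N)$. With (\ref{static}), this shows that $J_N=Nr^2/4+O(N)$. Part 2 of Theorem \ref{thm2} now follows from Lemma \ref{time}. As $\gamma$ has range $1$, we also get $J(y_0)\le J_N+CN^{3/2}$.

\subsection{The orientation changes only through the free area}

Identify $\R^2$ with $\mathbb C$. Let $\Phi(z)=\chi(|z|)(z/|z|)^6$, where $\chi$ is smooth, equals $1$ on $[1,1.1]$ and vanishes beyond $1.5$. We use the bond orientation parameter of \cite{HN},
\[\textstyle\omega^i=\frac16\sum_{j\ne i}\Phi(y^i-y^j).\]
The function $\Phi$ is even and invariant under rotation by $60^\circ$. So Lemma \ref{cell} gives
\begin{equation}\label{odd}
\textstyle\sum_{j\neq i}\nabla\Phi(y^i-y^j)=O(\varepsilon^i),
\end{equation}
and $|\omega^i-\omega^j|\le C(\varepsilon^i+\varepsilon^j)$ whenever $\|y^i-y^j\|\le1.72$. Both bounds are trivial if the disks involved are not all regular.

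Let $\omega(x)=\omega^i$ on $Q^i$ and $\omega(x)=0$ off the cells. Since $2/\sqrt3+\frac12<1.72$, for a.e. $x,x'$ with $\|x-x'\|\le\frac12$ we have
\begin{equation}\label{bv}
|\omega(x)-\omega(x')|\le C(\phi(x)+\phi(x')).
\end{equation}

Fix a smooth nonzero $G\ge0$ supported in $B_{1/8}$. With $z_0=(0,r/4)$, define
\[
g(x)=G\Big(\frac{x-z_0}r\Big)-G\Big(\frac{x+z_0}r\Big),\quad \Omega=\sum_ig(y^i)\omega^i .
\]
This quantity compares the orientations above and below the exit. It has three properties.

First, at $y_0$ we have $\omega^i=1$ on the upper part of the support of $g$, and $\omega^i=e^{6\mathrm i\theta}\ne1$ on the lower part. So $|\Omega(y_0)|\ge cr^2$.

Second, chaining (\ref{bv}) in $O(r)$ steps from $x-z_0$ to $x+z_0$ gives $|\int g\omega|\le Cr\mathcal E$. Also $a\Omega=\int g\omega+O(\mathcal E+r)$. So every configuration satisfies
\begin{equation}\label{om}
|\Omega|\le Cr(\mathcal E+1).
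\end{equation}

Third, $\Omega=\frac16\sum_{i<j}(g(y^i)+g(y^j))\Phi(y^i-y^j)$ and $\|\nabla g\|\le C/r$. By (\ref{odd}), the gradient of $\Omega$ in $y^i$ is $O(|g(y^i)|\varepsilon^i+1/r)$. Along a feasible process, therefore,
\begin{equation}\label{rate}
|\dot\Omega|\le CV(\mathcal E+r)\quad\mbox{a.e.}
\end{equation}

Now put $\Delta=1+MT+\sqrt{TE}$. The lower level dynamics give $\|y^i(t)-y_0^i\|\le1+MT+(TJ_L^i)^{1/2}$, so the root mean square displacement is at most $\Delta$. If $\Delta\le r$, then $J(y(t))\le J_N+Cr^3\Delta$, and (\ref{static}) gives $\mathcal E\le Cr\Delta$ at all times. If $\Delta>r$, this bound is trivial.

By (\ref{rate}), $\Omega$ changes by at most $CVTr\Delta$. Suppose that $VT\Delta\le c'r$, with $c'$ small. Then $|\Omega(y(T))|\ge cr^2$. For large $N$, (\ref{om}) gives $\mathcal E\ge cr$ at time $T$, and (\ref{static}) gives $J_H>J_N+cN^{3/2}$. This proves part 1, and completes the proof of Theorem \ref{thm2}.

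\section{Conclusion}

For crowds on a hexagonal lattice, and for the two-crystal example, the congestion delay depends on the speeds of the two levels through their geometric mean. The populations need not hurry, provided that they can reach the rims of their disks ahead of time.

Our upper bounds rely on the lattice structure. We do not know whether they hold for arbitrary initial configurations, or for two crystals meeting at an arbitrary angle. We have not closed the gap between the additive terms $1/w$ and $1/\beta$ when $M$ is much larger than $\beta$. Finally, our moves use the full radius $\frac12$ of the disks, while the gain disappears at radius $\frac16$. It would be interesting to locate the critical radius.

\end{document}
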